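# A Short Proof of Optimal Capacity Control with Adjustable Regret

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lan (2023) solved the single-leg capacity control problem under adjustable regret, with splittable requests and only lower and upper bounds on the demand of each fare class. A short, self-contained proof is given here, based on one inequality for nested booking limits. Applied to the actual demand, the inequality reduces the worst case to m+1 scenarios for m fare classes. Applied to an auxiliary demand vector, it solves the continuous problem in closed form and corrects a boundary case of the original formula. Nested limits are optimal among all online policies, continuous or discrete, against an adversary who observes the booking decisions. The proof needs no rearrangement of requests, no duality and no passage to the limit.

*Keywords:* revenue management, adjustable regret, nested booking limits, robust optimization, competitive analysis

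## 1. Introduction

A seller in revenue management must decide whether to take a low fare now or keep the seat for a higher fare that may never come. When no reliable demand distribution is available, policies can be ranked by their worst performance against hindsight. Ball and Queyranne (2009) introduced this approach for a single leg. Lan et al. (2008) added bounds on demand and found optimal nested booking limits for the competitive ratio and for absolute regret.

Lan (2023) treated the adjustable regret criterion of Lan (2021), in which the hindsight revenue is weighted by any β ≥ 0. The main result there is that m+1 scenarios determine the guarantee of a nested policy, that the resulting linear program has a closed-form solution in the continuous case, and that no online policy does better.

That proof, the only one known to the present author for general β, has many stages. It imports from Lan et al. (2008) the fact that low-before-high arrivals are worst, and shows by cases that the critical class is invariant under permutations. It then transforms an input request by request, tracks online revenue along the transformed inputs, and linearizes that revenue. An auxiliary linear program and a dual solution give the closed form, and a limit process carries the reduction to continuous problems.

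Later work also identifies special worst-case sequences. Balseiro et al. (2022) study booking with advice and use the low-before-high lemma. Ahmadi-Javid and Mohammadi (2026) study competitive ratios with nested resource classes, and build a worst-case block sequence from the final occupancies of a threshold policy.

Two observations shorten the argument. First, if the constants of the linear program are defined as maxima over *all* demand profiles, a single revenue inequality bounds the regret of every input as it stands. Second, the scaled differences of these constants form a demand vector g, and the same inequality applied to g solves the program. The optimal continuous policy is the hindsight allocation for g, and its guarantee is

$$\beta R^*(U)-R^*(g),$$

where R\* is the hindsight revenue and U is the upper bound on demand.

The devices themselves have precedents. Arguing from the highest class whose limit is reached, and raising fares block by block, are in the style of Ball and Queyranne (2009). The critical class, the linear program, the step scenarios and the adversary's stopping rule are taken from Lan (2023), which builds on Lan et al. (2008). The contribution is the shorter route between them, and no result of these papers is assumed.

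Section 2 specifies the problem and Section 3 reduces the scenarios. Section 4 derives the optimal policy, Section 5 gives two examples, and Section 6 concludes. Theorems 1–4 are numbered as in Lan (2023). The core argument consists of Proposition 1 and Theorems 1, 2 and 4. Proposition 2 and Theorem 3 supply the remaining structural claims of those four theorems.

## 2. Problem Specification

There are n > 0 seats and m classes with fares $f_1>\dots>f_m>0$. An input I is a finite sequence of requests, each for some amount of one class, and a request may be accepted in part. The *profile* of I is the vector q of total amounts requested in each class. Given finite bounds 0 ≤ L ≤ U, the uncertainty set Ω consists of the inputs with L ≤ q ≤ U.

In the *continuous* problem all amounts are real. In the *discrete* problem the capacity, bounds, requests, sales and booking limits are integers. Every argument applies to both unless stated otherwise.

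Write $|y|=\sum_i y_i$. The hindsight revenue of an input with profile q is

$$R^*(I)=R^*(q)=\max\{f\cdot y:\ 0\le y\le q,\ |y|\le n\}.$$

It is continuous and nondecreasing in q, and it is attained by serving the highest fares first:

$$y_j=\min\Big\{q_j,\ \Big(n-\sum_{i<j}q_i\Big)^+\Big\}.\tag{1}$$

An online policy π decides on each request irrevocably, without seeing later ones, and sells at most n seats. Let R(I;π) be its revenue. For β ≥ 0, its adjustable regret on I and, if π is deterministic, its guarantee are

$$\mathcal M(I;\pi)=\beta R^*(I)-R(I;\pi),\qquad Z(\pi)=\sup_{I\in\Omega}\mathcal M(I;\pi).$$

A *standard nested booking limit* (SNBL) policy is given by bucket sizes x ≥ 0 with |x| ≤ n. Its limits are $b_j=\sum_{i\ge j}x_i$. Let $s_j$ be the total sales so far in classes j,…,m. The policy accepts as much of each request as it can while keeping $s_j\le b_j$ for all j. With $s_{m+1}=b_{m+1}=0$, the *critical class* C(I;x) is the least j ≤ m+1 such that $s_j=b_j$ at the end of I. Set

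$$B(n)=\{x:\ 0\le x\le U,\ |x|\le n\}.$$

Finally, LBH[q] denotes the low-before-high input with profile q. It presents class m first, then class m−1, and so on. Each class comes as unit requests in the discrete problem and as one request in the continuous problem.

## 3. Scenario Reduction

For j = 1,…,m+1, let

$$S_j(q,x)=\sum_{i<j}f_iq_i+\sum_{i\ge j}f_ix_i .$$

This is the revenue from serving all demand in the classes before j and filling the buckets of the others.

**Proposition 1 (Revenue Bound).** *For any SNBL policy x and any input I, with profile q and critical class c = C(I;x),*

$$R(I;x)\ge S_c(q,x).$$

*Proof.* Let $a_i$ be the final sales in class i. Demand of class i is refused only when a limit $b_j$ with j ≤ i is reached, and a limit once reached stays reached. Hence $a_i=q_i$ for i < c.

The final slacks $r_i=b_i-s_i$ are nonnegative, with $r_c=r_{m+1}=0$ and $a_i-x_i=r_{i+1}-r_i$. Summation by parts gives

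$$R(I;x)-S_c(q,x)=\sum_{i=c}^m f_i(r_{i+1}-r_i)=\sum_{i=c+1}^m(f_{i-1}-f_i)\,r_i\ \ge 0.\qquad\square$$

For j = 1,…,m+1, define

$$G_j=\max_{L\le q\le U}\Big\{\beta R^*(q)-\sum_{i<j}f_iq_i\Big\},\qquad Z_j(x)=G_j-\sum_{i\ge j}f_ix_i .\tag{2}$$

Raising $q_i$ to $U_i$ for i ≥ j cannot lower the objective in (2). Fix any maximizer $q^j$ with $q^j_i=U_i$ for all i ≥ j, and put $I^j=\mathrm{LBH}[q^j]$. This scenario does not depend on the policy, and it coincides with LBH[U] through classes m,…,j.

No policy can sell more than $q^j_i$ in class i on $I^j$. Therefore, on any run in which a policy π sells $x_j,\dots,x_m$ in classes j,…,m of $I^j$,

$$\mathcal M(I^j;\pi)\ \ge\ \beta R^*(q^j)-S_j(q^j,x)=Z_j(x).\tag{3}$$

**Theorem 1 (Reduction to m+1 Scenarios).** *For x ∈ B(n), I ∈ Ω and c = C(I;x),*

$$\mathcal M(I;x)\le Z_c(x)\le\mathcal M(I^c;x).\tag{4}$$

*Moreover, $Z(x)=\max_j\mathcal M(I^j;x)=\max_j Z_j(x)$.*

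*Proof.* Let q be the profile of I. By Proposition 1 and (2),

$$\mathcal M(I;x)\le\beta R^*(q)-S_c(q,x)\le Z_c(x).$$

On any $I^j$, policy x sells exactly $x_i$ in each class i ≥ j. Indeed, by downward induction $b_{i+1}$ seats have been sold when class i begins, which leaves it room for $b_i-b_{i+1}=x_i\le U_i$. So (3) gives $Z_j(x)\le\mathcal M(I^j;x)$ for every j. This proves (4), as well as

$$Z(x)\le\max_jZ_j(x)\le\max_j\mathcal M(I^j;x)\le Z(x).\qquad\square$$

The optimality proof needs nothing more about the scenarios. Theorem 1 of Lan (2023) also describes them explicitly, and this description follows from (2) without reference to any policy.

Fix j and let $P=P^j=(L_1,\dots,L_{j-1},U_j,\dots,U_m)$. For 0 ≤ d ≤ |U−P|, let $e_d$ consist of d units of U−P, taken from the highest fares first. Thus $e_d$ maximizes f·e subject to 0 ≤ e ≤ U−P and |e| = d. The inputs $\mathrm{LBH}[P+e_d]$ are Lan's *step sequences*. Up to the constant $-\sum_{i<j}f_iL_i$, the objective of (2) at P+e is

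$$\psi(e)=\beta R^*(P+e)-f\cdot e.$$

Let d(j,β) be the least d that maximizes $\psi(e_d)$.

**Proposition 2 (Step Scenarios).** *One may take $q^j=P+e_{d(j,\beta)}$. The index d(j,β) is zero for β ≤ 1 and is nondecreasing in β. In the discrete problem it is the largest d with $\psi(e_d)>\psi(e_{d-1})$, or zero if there is none.*

*Proof.* Given 0 ≤ e ≤ U−P, split a hindsight allocation for P+e as y+e′, with 0 ≤ y ≤ P and 0 ≤ e′ ≤ e. Then

$$\psi(e)\le\beta f\cdot y+(\beta-1)f\cdot e'.$$

If β ≤ 1, the right side is at most $\beta R^*(P)=\psi(e_0)$. If β > 1, let d = |e′|. Replacing e′ by $e_d$ does not lower the right side, and the result is at most $\psi(e_d)$ because $y+e_d$ is a feasible allocation for $P+e_d$. So a step profile attains $G_j$, and d(j,β) = 0 for β ≤ 1.

For d′ < d = d(j,β), the difference $\psi(e_d)-\psi(e_{d'})$ is positive. Its coefficient of β is $R^*(P+e_d)-R^*(P+e_{d'})\ge0$, so it stays positive as β grows. Hence d(j,β) cannot decrease.

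In the discrete problem, let $p_d$ be the fare of the d-th added unit. Let $t_d$ be the n-th highest fare among the units of $P+e_{d-1}$, or zero if there are fewer than n. Then

$$\psi(e_d)-\psi(e_{d-1})=p_d\big[\beta(1-t_d/p_d)^+-1\big].$$

The bracket is nonincreasing in d, since $t_d$ is nondecreasing and $p_d$ is nonincreasing. So all positive increments come first. □

In particular, $G_j$ equals the constant $\bar G^j_{d(j,\beta)}$ of Lan (2023).

## 4. Optimal Policy

By Theorem 1, the best policy in B(n) solves

$$z^*=\min\Big\{z:\ z+\sum_{i\ge j}f_ix_i\ge G_j\ \ (j=1,\dots,m+1),\ \ x\in B(n)\Big\}.\tag{5}$$

This is Lan's program LPARM, with x integral in the discrete problem. Define

$$g_j=(G_j-G_{j+1})/f_j,\qquad j=1,\dots,m.$$

The objectives defining $G_j$ and $G_{j+1}$ differ by $f_jq_j$, which lies between $f_jL_j$ and $f_jU_j$. Hence L ≤ g ≤ U, so g can be read as a demand vector. Since $G_1=\beta R^*(U)$, telescoping gives

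$$Z_j(x)=\beta R^*(U)-S_j(g,x).\tag{6}$$

**Theorem 2 (Closed-form Solution).** *In the continuous problem, (5) is solved by the hindsight allocation for g:*

$$x^*_j=\min\Big\{g_j,\ \Big(n-\sum_{i<j}g_i\Big)^+\Big\},\qquad z^*=\beta R^*(U)-R^*(g).\tag{7}$$

*Proof.* For every q ≥ 0,

$$\max_{x\ge0,\ |x|\le n}\ \min_j S_j(q,x)=R^*(q),\tag{8}$$

and the allocation y in (1) attains the maximum. To see this, run any SNBL policy x on an input I with profile q. Proposition 1 gives $\min_jS_j(q,x)\le R(I;x)\le R^*(q)$. Conversely, y ≤ q gives $S_j(q,y)\ge f\cdot y=R^*(q)$ for all j.

Now take q = g and apply (6), noting that x\* ≤ g ≤ U puts x\* in B(n). □

To compare with the original statement, let $\bar u=\max\{i\le m:\sum_{j<i}g_j<n\}$. If |g| ≥ n, then (7) reads

$$x_i^*=g_i\ \ (i<\bar u),\qquad x^*_{\bar u}=n-\sum_{i<\bar u}g_i,\qquad x_i^*=0\ \ (i>\bar u),\qquad z^*=G_{\bar u}-f_{\bar u}x^*_{\bar u},\tag{9}$$

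which is the formula of Lan (2023).

That paper asserts (9) also when |g| < n, where it needs a correction. In this case (7) gives x\* = g and $z^*=G_{m+1}$, while the value in (9) is strictly smaller and violates constraint m+1 of (5). The buckets in (9) nevertheless attain the true optimum $G_{m+1}$. They are at least g, so (6) and the first inequality in (4), which does not use x ≤ U, bound their regret by $\beta R^*(U)-f\cdot g=G_{m+1}$.

**Theorem 3 (Monotonicity in β).** *In the continuous problem, for each i, the protected seats $\sum_{j\le i}x_j^*$ are nondecreasing in β on [0,1]. The protected revenue $\sum_{j\le i}f_jx_j^*$ is nondecreasing in β on [0,∞).*

*Proof.* For β ≤ 1, Proposition 2 gives

$$g_j=L_j+\beta\,[R^*(P^j)-R^*(P^{j+1})]/f_j .$$

This is nondecreasing in β because $P^j\ge P^{j+1}$. So is $\sum_{j\le i}x^*_j=\min\{n,\sum_{j\le i}g_j\}$.

For any β ≥ 0, each partial sum

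$$\sum_{k<j}f_kg_k=G_1-G_j=\min_{L\le q\le U}\Big\{\beta[R^*(U)-R^*(q)]+\sum_{k<j}f_kq_k\Big\}$$

is a minimum of nondecreasing functions of β. Let $g'=(g_1,\dots,g_i,0,\dots,0)$. Every $S_j(g',x)$ depends on β only through one of these partial sums. By (8), $R^*(g')=\sum_{j\le i}f_jx_j^*$ is therefore nondecreasing. □

**Theorem 4 (Optimality among Online Policies).** *In both the continuous and the discrete problem, let z\* be the value of the corresponding program (5). Against any online policy, deterministic or randomized, an adversary who observes the decisions can force regret at least z\* on every run. Thus an SNBL policy that solves (5) is optimal.*

*Proof.* The adversary starts to present LBH[U] and records the sales $x_i$ in each class. For j = m+1, m, …, 1 in turn, it knows $Z_j(x)$ once classes m,…,j are complete (at the outset, for j = m+1). At the first j with $Z_j(x)\ge z^*$, it completes the input to $I^j$. The regret is then at least z\* by (3).

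Such a j must occur. Otherwise all of LBH[U] is presented, and the sales form a vector x ∈ B(n) with $\max_jZ_j(x)<z^*$, contrary to (5). □

In the continuous problem, randomization does not help even when the input is fixed in advance and regret is taken in expectation. The expected sales $\bar x$ on LBH[U] lie in the convex set B(n). The sales in classes j,…,m have the same distribution on $I^j$ as on LBH[U], so (3) gives

$$\max_j\mathbb E\,\mathcal M(I^j;\pi)\ge\max_jZ_j(\bar x)\ge z^*.$$

The discrete problem against such an oblivious adversary lies outside Theorem 4, both here and in Lan (2023). See Lan et al. (2008) and Ahmadi-Javid and Mohammadi (2026) for randomized rounding in that setting under the competitive ratio.

## 5. Numerical Examples

Consider the three-fare data of Lan (2023) as a continuous problem: f = (100, 49, 24), n = 10, L = 0, U = (5, 5, 5) and β = 1.2. Proposition 2 gives the following scenarios.

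| j | $q^j$ | $G_j$ | $g_j$ | $x_j^*$ | $Z_j(x^*)$ |
|---|---|---|---|---|---|
| 1 | (5, 5, 5) | 894 | 4.560 | 4.560 | 208.46 |
| 2 | (0, 5, 5) | 438 | 3.959 | 3.959 | 208.46 |
| 3 | (5, 0, 5) | 244 | 3.958 | 1.481 | 208.46 |
| 4 | (5, 5, 0) | 149 | – | – | 149 |

Here R\*(g) ≈ 685.54, and (7) gives z\* ≈ 894 − 685.54 = 208.46, in agreement with the last column.

For the boundary case, take m = 1, f₁ = 1, n = 2, L = 0, U = 3 and β = 1/2. Then G₁ = 1, G₂ = 0 and g₁ = 1 < n. Formula (9) would give a guarantee of −1, which is impossible because every policy has regret 0 on the empty input. Formula (7) gives z\* = 0.

## 6. Conclusion

The solution of single-leg capacity control with adjustable regret rests on the inequality $R(I;x)\ge S_c(q,x)$. At the actual demand it bounds the regret of a nested policy by one of m+1 linear functions, and the prefixes of LBH[U] impose the same functions on every online policy. At the demand vector g it solves the continuous problem.

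Theorems 1, 2 and 4 use the benchmark βR\* only through its monotonicity and the attainment of the maxima in (2). They therefore hold for any continuous nondecreasing benchmark of the profile, with its value at U in place of βR\*(U). Whether a comparable inequality exists with overbooking or on a network is left open.
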